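\documentclass[a4paper,11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,dsfont,hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\1}{\mathds{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\all}{\mathrm{all}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{The}{Theorem}[section]
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Prop}[The]{Proposition}
\newtheorem{Rmk}[The]{Remark}
\newtheorem{Ass}{Assumption}
\newtheorem{Exp}{Example}

\begin{document}

\title{The detection boundary for many data-dependent switches between two regimes}
\author{Claude}
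\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
We consider $n$ observations from an exponential family whose parameter switches at most $K$ times between two unknown values in a compact set. Each value is in force for at least a fraction $\gamma$ of the sample. As in a model of Milbradt, who treats $K=1$, the change points may depend on the data. For bounded $K$, this does not affect the order of the smallest detectable size $\delta$ of the change. We show that it does when $K\to\infty$. If the family has one parameter, the change points are stopping times, and $K=o(n^{3/4})$, then the minimax power at level $\alpha$ equals
\[\Phi\Big(\gamma^2(1-\gamma)^2(n\delta^2)^{3/2}\big/\big(\sqrt{12}\,K\big)-z_\alpha\Big)+o(1).\]
For the mean of normal observations with known variance, we also find the exact asymptotic power for larger $K\leq n$. In that model the detection boundary for $n\delta^2$ is $K^{1/2}$ for change points independent of the noise, $\min\{K^{2/3},n^{1/2}\}$ for stopping times, and $K$ for arbitrary random times. The least favourable stopping times are generated by the overflow of a buffer with finite capacity.
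\end{abstract}

\section{Introduction}

Most of retrospective change point analysis takes the time of a change to be unknown but deterministic. Under this assumption, likelihood ratio tests in exponential families are well understood (cf.\ Cs\"org\H{o} and Horv\'ath \cite{CH97}), and so is the smallest change in a mean that can be detected (cf.\ e.g.\ \cite{LGS21,VFLR23}). Many weak changes can be detected jointly even if none of them is visible alone. For $K$ changes of size $\delta$ in $n$ normal observations, a $\chi^2$-test on block means works once $n\delta^2$ is large compared to $K^{1/2}$. This is an instance of the theory of minimax signal detection (cf.\ \cite{E90,IS03,B02}).

Milbradt \cite{M22} proposed to let a single change point depend on the data. She argues that the classical results carry over, and in particular that $n\delta^2\to\infty$ remains sufficient for detection. Her motivation is a cross-border electricity market, which decouples when its transmission capacity is exhausted. In the model of Kreher and Milbradt \cite{KM22}, such a market couples again when capacity is released, so it alternates between two regimes at stopping times of the order flow. This raises the question of how far the transfer from deterministic to data-dependent change points can be pushed.

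We answer this question for detection, with two regimes that each occupy a fixed positive fraction of the sample. The transfer holds for any bounded number of change points, however they depend on the data. For a change in a normal mean with known variance, it fails for every sequence $K\to\infty$ with $K\leq n$, and we obtain the following boundaries (Theorem \ref{thm:three}).
\begin{center}
\begin{tabular}{l|c}
The change points are & critical order of $n\delta^2$\\ \hline
independent of the noise (classical) & $K^{1/2}$\\
stopping times & $\min\{K^{2/3},n^{1/2}\}$\\
arbitrary random times & $K$
\end{tabular}
\end{center}
For $K=\sqrt n$, the smallest detectable changes are thus of order $n^{-3/8}$, $n^{-1/3}$, and $n^{-1/4}$.

Our main results concern stopping times. For $K\to\infty$ with $K=o(n^{3/4})$, Theorem \ref{thm:main} gives the boundary $K^{2/3}$ in exponential families of any fixed dimension with compact parameter set. In one-parameter families it gives the exact asymptotic minimax power. For the normal mean, Theorem \ref{thm:crit} gives the exact power through the transition at $K\asymp n^{3/4}$ and beyond it. Our tests use $K$, $\delta$, and $\gamma$. We do not study the estimation of the change points, and no result of \cite{M22} is used in the proofs.

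A single data-dependent change is familiar in sequential detection, where it underlies the criterion of Lorden \cite{L71} (cf.\ Ritov \cite{R90} and Moustakides \cite{Mo08}). Repeated changes are commonly modelled by a Markov chain independent of the noise (cf.\ e.g.\ \cite{MUZ19}). Closest to our lower bound is the work on hiding the drift of a Brownian motion. R\'asonyi, Schachermayer, and Warnung \cite{RSW09} hide a drift whose size may vary, and Prokaj, R\'asonyi, and Schachermayer \cite{PRS11} hide a drift of constant size by unrestricted changes of sign. From these works we take the idea of steering the observer's posterior probability of the current regime. We steer it by reflection at two barriers, a policy known from singular stochastic control (cf.\ \cite{BSW80,K83}). To our knowledge, the detection problem with a budget of $K$ data-dependent switches has not been solved before, even up to constants.

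The exponent $2/3$ can be anticipated as follows. Between switches, the posterior log-odds of the regime move like $\delta$ times a random walk. Keeping this walk in $[-b,b]$ takes about $n\delta/b$ switches, and it leaves the observer with a Kullback--Leibler information of order $n\delta^4b^2$. Equating these quantities to $K$ and $1$ gives $(n\delta^2)^3\asymp K^2$. The main difficulty is to show that no other switching rule does better. For this, we run the same reflected walk on the data and use it as a weight in the test statistic. A summation by parts then bounds the damage done by each switch, regardless of when it occurs.\newline

\textbf{Structure of this paper:} Section 2 contains the model and the test statistic. In Section 3, we expand the statistic and obtain its null distribution. In Section 4, we state the main theorem, compute the power of the test, and construct the least favourable change points. Section 5 completes the picture for normal observations.\newline

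\textbf{Notation:} We write $\Phi$ for the standard normal distribution function and $z_\alpha:=\Phi^{-1}(1-\alpha)$. Limits are taken as $n\to\infty$, and $\Rightarrow$ is convergence in distribution. The letter $C$ stands for constants that do not depend on $n$. We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from $0$ and $\infty$.

\section{Setup}

Let $f(x;\theta)=\exp(\theta^TT(x)-A(\theta))$, $\theta\in\Theta\subset\R^d$, be an exponential family of densities with natural parameter space $\Theta$. The following assumption is in force throughout.

\begin{Ass}\label{ass:reg}
All parameters lie in a compact convex subset $\Theta_0$ of the interior of $\Theta$. The set $\Theta_0$ has non-empty interior, and $A''$ is positive definite on it.
\end{Ass}

As in \cite{M22}, the data are built from two independent iid sequences $(X_{1,i})$ and $(X_{2,i})$ with parameters $\theta^{(1)}$ and $\theta^{(2)}$. For a random regime sequence $R\in\{1,2\}^n$, we observe only
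\[X_i:=X_{R_i,i},\qquad i=1,\dots,n.\]
An index $k$ with $R_k\neq R_{k+1}$ is a change point. With $\tau_l:=A'(\theta^{(l)})$, we measure the squared size of the change by the symmetrized Kullback--Leibler divergence
\[J:=(\theta^{(2)}-\theta^{(1)})^T(\tau_2-\tau_1).\]
By Assumption \ref{ass:reg}, each moment of $T$ is bounded on $\Theta_0$, we have $J\asymp\|\theta^{(2)}-\theta^{(1)}\|^2\asymp\|\tau_2-\tau_1\|^2$, and
\begin{equation}\label{eq:J}
\big\|A''(\theta^{(1)})^{-1/2}(\tau_2-\tau_1)\big\|^2=J\big(1+\Oh(\sqrt J)\big).
\end{equation}

Fix $\gamma\in(0,1/2)$ and $\alpha\in(0,1)$, and put $v:=\gamma(1-\gamma)$. The integer $K\geq1$ and the number $\delta>0$ may depend on $n$. We call an element of $\{1,2\}^n$ \emph{admissible} if it has at most $K$ change points and takes each value at least $\gamma n$ times. We test
\begin{align*}
H_0&:\quad X_1,\dots,X_n\text{ are iid with some parameter in }\Theta_0\\
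\text{against}\qquad H_1&:\quad J\geq\delta^2\text{ and $R$ is almost surely admissible.}
\end{align*}
For $K=1$, this is a single change in the middle of the sample. We distinguish three classes of regime sequences, each contained in the next.
\begin{itemize}
\item[(ex)] $R$ is independent of the two sequences.
\item[(st)] There is a filtration $(\F_i)_{i\geq0}$ such that $R_i$ is $\F_{i-1}$-measurable, while $(X_{1,i},X_{2,i})$ is $\F_i$-measurable and independent of $\F_{i-1}$. Thus the change points are stopping times.
\item[(all)] The joint law of $R$ and the two sequences is unrestricted.
\end{itemize}
For each class $\bullet$, the minimax power is
\[\beta_n^\bullet:=\sup_\phi\,\inf\,\E[\phi(X_1,\dots,X_n)].\]
The supremum runs over all randomized tests of level $\alpha$ on $H_0$. The infimum runs over all models in $H_1$ of the given class, and equals $1$ if there are none. Clearly $\beta_n^\bullet\geq\alpha$, and $\beta_n^\bullet$ is non-decreasing in $\delta$. The central quantity of this paper is
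\begin{equation}\label{eq:u}
u_n:=\frac{v^2(n\delta^2)^{3/2}}{\sqrt{12}\,K}.
\end{equation}
The main theorem will be reduced to the following critical case.

\begin{Ass}\label{ass:crit}
We have $K\to\infty$, $K=o(n^{3/4})$, and $u_n\to u\in(0,\infty)$.
\end{Ass}

Both the test and the lower bound use a version of the cumulative sum of Page \cite{P54} with two barriers. Let $\Pi_b$ be the projection of $\R$ onto $[-b,b]$. The \emph{buffer} with capacity $b\geq0$ and inputs $Y_1,Y_2,\dots$ and its \emph{overflows} are
\[G_0:=0,\qquad G_i:=\Pi_b(G_{i-1}+Y_i),\qquad S_i^\pm:=\big(\pm(G_{i-1}+Y_i)-b\big)_+.\]
The total overflow $S_i:=S_i^++S_i^-$ satisfies $S_i\leq|Y_i|$ and
\begin{equation}\label{eq:square}
(G_{i-1}+Y_i)^2=G_i^2+2bS_i+S_i^2.
\end{equation}

To define the test statistic under Assumption \ref{ass:crit}, put
\[b:=\frac{nv\delta}{2K\sqrt d},\qquad n_0:=\lceil\sqrt n/\delta\rceil.\]
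Since $n\delta^2\asymp K^{2/3}$, we have
\begin{equation}\label{eq:scales}
b\asymp\frac{\sqrt n}{K^{2/3}}\to\infty,\quad b\delta\asymp\frac{b^2K}{n}\asymp K^{-1/3},\quad \sqrt n\,b\delta^2\asymp1,\quad \frac{n_0}{n}\to0,\quad n_0\delta^2\to\infty.
\end{equation}
Let $\hat\theta$ maximize the iid likelihood of $X_1,\dots,X_{n_0}$ over $\Theta_0$. For a unit vector $e\in\R^d$, set
\[y_e(x):=e^TA''(\hat\theta)^{-1/2}\big(T(x)-A'(\hat\theta)\big),\qquad Y_i:=y_e(X_i)\quad(i>n_0),\]
and feed these inputs into a buffer started at $G_{n_0}=0$. Further, let
\[F(x):=\int_0^x(b^2-t^2)_+\,dt,\qquad \psi(x):=F(x)-\E_{\hat\theta}\big[F(x+y_e(X))\big]\quad(|x|\leq b).\]
Here $\E_\theta$ integrates over $X\sim f(\cdot\,;\theta)$ with the function $y_e$ held fixed. Our test statistic is
\begin{equation}\label{eq:Z}
\Z_n(e):=\frac{\sqrt3}{b\sqrt n}\sum_{i=n_0+1}^n\psi(G_{i-1})Y_i.
\end{equation}
We will see that $\psi(x)$ is close to $x$ away from the barriers. Hence $\Z_n(e)$ essentially correlates each observation with the current content of the buffer.

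\section{Asymptotics under the null}

We use the martingale central limit theorem in the following form (cf.\ \cite[Corollary 3.1]{HH80}). If an array of martingale differences $\zeta_i$ satisfies, for a constant $\sigma\geq0$,
\begin{equation}\label{eq:clt}
\sum_i\E[\zeta_i^2\mid\F_{i-1}]\to\sigma^2\text{ in probability}\qquad\text{and}\qquad\sum_i\E[\zeta_i^4]\to0,
\end{equation}
then $\sum_i\zeta_i\Rightarrow\Nor(0,\sigma^2)$.

Our first lemma says that the content of a large buffer is uniformly distributed on average. This stays true along predictably selected periods, provided that there are not too many of them.

\begin{Lem}[Averaging in a large buffer]\label{lem:avg}
For each $n$, let $Y_1,\dots,Y_N$ be adapted inputs with
\[|\E[Y_i\mid\F_{i-1}]|+|\E[Y_i^2\mid\F_{i-1}]-1|\leq C\eta,\qquad\E[Y_i^4\mid\F_{i-1}]\leq C,\]
where $N,b,\eta$ are non-random, $b\to\infty$, and $b\eta\to0$. Then $\E\sum_iS_i\leq CN/b$.

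Let moreover $w_i\in[0,1]$ be predictable, put $V:=\sum_{i<N}|w_{i+1}-w_i|$, and suppose that $b^2(1+\E V)/N\to0$. Then, for every Lipschitz function $h$ on $[-1,1]$ and $\bar h:=\frac12\int_{-1}^1h$,
\[\frac1N\sum_{i=1}^Nw_i\big(h(G_{i-1}/b)-\bar h\big)\to0\qquad\text{and}\qquad\frac1N\sum_{i=1}^Nw_i\big(4bS_i^\pm-1\big)\to0\qquad\text{in }L^1.\]
\end{Lem}

\begin{proof}
Summing \eqref{eq:square} gives $2b\,\E\sum_iS_i\leq\E\sum_i(2G_{i-1}Y_i+Y_i^2)\leq CN$. Since $S_i^2\leq\sqrt b\,S_i+Y_i^4/b$, it follows that $\E\sum_iS_i^2=o(N)$.

Let $U\in C^2(\R)$ have a bounded Lipschitz second derivative. We expand $U((G_{i-1}+Y_i)/b)$ once around $G_{i-1}/b$ and once around $G_i/b$. Subtracting the two expansions yields
\begin{align*}
b^2\big(U(G_i/b)-U(G_{i-1}/b)\big)={}&bU'(G_{i-1}/b)Y_i+\tfrac12U''(G_{i-1}/b)Y_i^2\\
&-bU'(1)S_i^++bU'(-1)S_i^-+\Oh\big(|Y_i|^3/b+S_i^2\big).
\end{align*}
Multiply by $w_i$ and sum over $i$. By summation by parts, the left-hand side is at most $Cb^2(1+V)$ in absolute value. Splitting into conditional means and martingale differences, we find
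\begin{align*}
\E\Big|\sum_iw_ibU'(G_{i-1}/b)Y_i\Big|&\leq C(Nb\eta+b\sqrt N),\\
\E\Big|\sum_iw_iU''(G_{i-1}/b)(Y_i^2-1)\Big|&\leq C(N\eta+\sqrt N).
\end{align*}
These terms and the sum of the remainders are $o(N)$ in $L^1$. Therefore
\[\frac1N\sum_iw_i\Big(\tfrac12U''(G_{i-1}/b)-bU'(1)S_i^++bU'(-1)S_i^-\Big)\to0\quad\text{in }L^1.\]
For the first claim, extend $h$ continuously by constants and take $U'(x)=2\int_{-1}^x(h-\bar h)$, so that $U'(\pm1)=0$. For the second, take $U(x)=(x\pm1)^2$.
\end{proof}

The next expansion is also needed under the alternative. It covers $H_0$ as the case $\theta^{(1)}=\theta^{(2)}$, $R\equiv1$. In connection with the test statistic, all sums run over $n_0<i\leq n$.

\begin{Prop}[Expansion of the test statistic]\label{prop:exp}
Let Assumption \ref{ass:crit} hold. Consider any sequence of models of class \textup{(st)} with at most $K$ change points and $J\leq K^{1/2}\delta^2$, and any non-random sequence of unit vectors $e$. Put
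\[m_i:=\E[Y_i\mid\F_{i-1}],\qquad\Delta_e:=\big|e^TA''(\hat\theta)^{-1/2}(\tau_2-\tau_1)\big|,\qquad\eta:=\sqrt J+\delta^{1/2}n_0^{-1/4}.\]
Then there are random variables $\mathcal M_n\Rightarrow\Nor(0,1)$ such that
\[\Big|\Z_n(e)-\mathcal M_n-\frac{2b}{\sqrt{3n}}\sum_im_i^2\Big|\leq\frac{2b}{\sqrt{3n}}\,bK\Delta_e+o_\Pro(\eta^2/\delta^2).\]
Moreover, $\max_i|m_i|\leq C\eta$ with probability tending to one.
\end{Prop}

\begin{proof}
By \eqref{eq:scales}, we have $b\eta\leq CK^{-1/12}\to0$ and $n_0\eta^2\to\infty$.

\textit{The pilot estimator:} Let $\bar T$ be the mean of $T(X_1),\dots,T(X_{n_0})$. The variables $T(X_i)-\tau_{R_i}$ are martingale differences, so $\|\bar T-\tau_1\|\leq\|\tau_2-\tau_1\|+\Oh_\Pro(n_0^{-1/2})$. The first-order condition for $\hat\theta$ on the convex set $\Theta_0$ gives
\[\|\hat\theta-\theta^{(1)}\|^2\leq C\big(A'(\hat\theta)-\tau_1\big)^T(\hat\theta-\theta^{(1)})\leq C(\bar T-\tau_1)^T(\hat\theta-\theta^{(1)}).\]
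Hence the event
\begin{equation}\label{eq:pilot}
\big\{\|\hat\theta-\theta^{(l)}\|\leq C\eta\text{ for }l=1,2\big\}\in\F_{n_0}
\end{equation}
has probability tending to one. We condition on it, which leaves the conditional laws given $\F_{i-1}$, $i>n_0$, unchanged. Then $|m_i|\leq C\eta$, and Lemma \ref{lem:avg} applies to all weights with $V\leq K$.

\textit{The martingale part:} As $F'$ is $2b$-Lipschitz, the remainder $r(x,y):=F(x+y)-F(x)-F'(x)y$ satisfies $|r(x,y)|\leq by^2$. Under $\hat\theta$, the variable $y_e(X)$ has mean $0$ and variance $1$. Thus
\[\psi(x)=-\E_{\hat\theta}[r(x,y_e(X))]\qquad\text{and}\qquad|\psi|\leq b.\]
Let $|x|\leq b-\sqrt b$. Then $r(x,y)+xy^2$ equals $-y^3/3$ if $|y|\leq\sqrt b$, and is otherwise bounded in absolute value by $2by^2\leq2y^4$. So $|\psi(x)-x|\leq C$ for such $x$. For all $|x|\leq b$, we obtain
\[b^{-2}|\psi(x)^2-x^2|\leq C/b+\1_{\{|x|/b>1-b^{-1/2}\}}.\]
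For large $n$, the indicator is dominated by a fixed Lipschitz function of $x/b$ with arbitrarily small integral. Lemma \ref{lem:avg} therefore yields $(nb^2)^{-1}\sum_i\psi(G_{i-1})^2\to1/3$ in probability. The conditional variance of $Y_i$ is $1+\Oh(\eta)$ and $|\psi|\leq b$, so \eqref{eq:clt} gives
\[\mathcal M_n:=\frac{\sqrt3}{b\sqrt n}\sum_i\psi(G_{i-1})(Y_i-m_i)\Rightarrow\Nor(0,1).\]

\textit{The drift:} The gradient of $\theta\mapsto\E_\theta[r(x,y_e(X))]$ is $\Cov_\theta(T(X),r(x,y_e(X)))$, whose norm is at most $Cb$ on $\Theta_0$. By \eqref{eq:pilot}, it follows that $\E[r(G_{i-1},Y_i)\mid\F_{i-1}]=-\psi(G_{i-1})+\Oh(b\eta)$. Since $F(G_i)=F(G_{i-1}+Y_i)$, this reads
\begin{equation}\label{eq:key}
\psi(G_{i-1})=m_i(b^2-G_{i-1}^2)-\big(F(G_i)-F(G_{i-1})\big)+D_i+\Oh(b\eta),
\end{equation}
where $D_i:=F(G_i)-\E[F(G_i)\mid\F_{i-1}]$. We multiply \eqref{eq:key} by $m_i$, sum over $i$, and treat the four terms in turn.

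The sequence $(m_i)$ has at most $K$ jumps, each of size $\Delta_e$. Lemma \ref{lem:avg} with $w_i=m_i^2/(C\eta)^2$ and $h(x)=1-x^2$ shows that
\[\sum_im_i^2(b^2-G_{i-1}^2)=\tfrac23b^2\sum_im_i^2+o_\Pro(nb^2\eta^2).\]
Since $|F|\leq\frac23b^3$ and $F(0)=0$, summation by parts gives the pathwise bound
\[\Big|\sum_im_i\big(F(G_i)-F(G_{i-1})\big)\Big|\leq\tfrac23b^3(K\Delta_e+C\eta).\]
As $F$ is $b^2$-Lipschitz, we have $\E[D_i^2]\leq Cb^4$ and $\sum_im_iD_i=\Oh_\Pro(\sqrt n\,b^2\eta)$. The last term contributes $\Oh(nb\eta^2)$. Each of $b^3\eta$, $\sqrt n\,b^2\eta$, and $nb\eta^2$ is $o(nb^2\eta^2)$, because $n\eta^2\to\infty$, $b^2/n\to0$, and $b\to\infty$. It remains to multiply by $\sqrt3/(b\sqrt n)$ and to use $\sqrt n\,b\asymp\delta^{-2}$.
\end{proof}

\begin{The}[Null distribution]\label{thm:null}
Let Assumption \ref{ass:crit} hold. Under $H_0$, along every sequence of parameters in $\Theta_0$, we have $\Z_n(e)\Rightarrow\Nor(0,1)$.
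\end{The}

\begin{proof}
In Proposition \ref{prop:exp}, we have $\Delta_e=0$, $\eta=o(\delta)$, and $bn^{-1/2}\sum_im_i^2=\Oh_\Pro(\eta^2/\delta^2)$.
\end{proof}

\section{Asymptotics under the alternative}

We can now state the main result. Its proof is given at the end of this section.

\begin{The}[Minimax power against stopping times]\label{thm:main}
Let Assumption \ref{ass:reg} hold, let $K\to\infty$ with $K=o(n^{3/4})$, and let $u_n$ be given by \eqref{eq:u}. Then, for every sequence $\delta>0$,
\[\Phi\big(d^{-3/2}u_n-z_{\alpha/d}\big)-o(1)\leq\beta_n^\st\leq\Phi(u_n-z_\alpha)+o(1).\]
In particular, $\beta_n^\st\to\alpha$ if $n\delta^2/K^{2/3}\to0$, and $\beta_n^\st\to1$ if and only if $n\delta^2/K^{2/3}\to\infty$. For $d=1$,
\[\beta_n^\st=\Phi(u_n-z_\alpha)+o(1).\]
\end{The}

\begin{Exp}[Normal observations]
For a change in the mean with known variance $\sigma^2$, we have $d=1$ and $J=(\mu_2-\mu_1)^2/\sigma^2$. For a change in the variance with known mean, we have $d=1$ and $J=\frac12(\sigma_1/\sigma_2-\sigma_2/\sigma_1)^2$. In both cases the theorem gives the exact power. For vectors in $\R^m$ with unknown mean and covariance, as in \cite{M22}, it gives the boundary $K^{2/3}$ with $d=m(m+3)/2$.
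\end{Exp}

Proposition \ref{prop:exp} excludes large changes. These are found by a simple test that works for arbitrary random times. Put $k:=\max\{1,\lfloor\gamma n/(8K)\rfloor\}$ and form $B:=\lfloor n/k\rfloor$ consecutive blocks of length $k$. Note that $k\geq\gamma n/(16K)$. If $R$ is admissible, then
\begin{equation}\label{eq:pure}
\text{for $l=1,2$, at least $3\gamma B/4$ blocks lie entirely in regime $l$.}
\end{equation}
This is clear for $k=1$. For $k>1$, at most $(K+1)k\leq\gamma n/4$ indices lie in a mixed block or in no block.

\begin{Lem}[Large changes]\label{lem:large}
If $n\delta_1^2/K\to\infty$, there are tests whose size tends to $0$ and whose power tends to $1$, uniformly over all models of class \textup{(all)} with admissible $R$ and $J\geq\delta_1^2$.
\end{Lem}

\begin{proof}
Choose $t\asymp\delta_1$ such that $J\geq\delta_1^2$ implies $\|\tau_2-\tau_1\|>4t$. Reject if no closed ball of radius $t$ contains more than $(1-\gamma/4)B$ of the block means of $T(X_i)$.

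Call a block bad if, for $l=1$ or $l=2$, the mean of $T(X_{l,i})$ over the block is further than $t$ from $\tau_l$. This notion does not involve $R$. By the inequalities of Chebyshev and Markov, fewer than $\gamma B/4$ blocks are bad, except with probability at most $C/(kt^2)\to0$. In that case the test accepts under $H_0$. Under the alternative, by \eqref{eq:pure}, each of the balls of radius $t$ around $\tau_1$ and $\tau_2$ contains at least $\gamma B/2$ observed block means. No ball of radius $t$ meets both, so the test rejects.
\end{proof}

\begin{Rmk}[Boundedly many change points]
If $K$ is bounded and $n\delta^2\to\infty$, then Lemma \ref{lem:large} gives $\beta_n^\all\to1$. If $n\delta^2\to0$, then $\beta_n^\ex\to\alpha$, since a model with deterministic $R$ and $J=\delta^2$ is within Kullback--Leibler divergence $n\delta^2$ of $H_0$. So for bounded $K$, all three classes have the same detection boundary.
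\end{Rmk}

\begin{Prop}[Power of the test]\label{prop:power}
Under Assumption \ref{ass:crit}, $\liminf\beta_n^\st\geq\Phi(d^{-3/2}u-z_{\alpha/d})$.
\end{Prop}

\begin{proof}
Reject if $\Z_n(e)>z_{\alpha/d}$ for one of the $d$ coordinate vectors $e$, or if the test of Lemma \ref{lem:large} with $\delta_1^2=K^{1/2}\delta^2$ rejects. That lemma applies because $n\delta_1^2/K\asymp K^{1/6}$. By Theorem \ref{thm:null}, the size is at most $\alpha+o(1)$. Multiplying the test by a factor $1-o(1)$ gives level $\alpha$.

It suffices to bound the power along an arbitrary sequence of alternatives with $\delta^2\leq J\leq\delta_1^2$. Here $\eta^2/J\to1$ and $\eta\to0$. Let $e$ be the coordinate vector that maximizes $|e^TA''(\theta^{(1)})^{-1/2}(\tau_2-\tau_1)|$. On the event \eqref{eq:pilot}, equation \eqref{eq:J} gives $\Delta_e^2\geq(1-o(1))J/d$, and hence
\[bK\Delta_e=\frac{nv\delta\Delta_e}{2\sqrt d}\leq\big(\tfrac12+o(1)\big)nv\Delta_e^2.\]
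Let $N_l\geq\gamma n-n_0$ be the time spent in regime $l$ after $n_0$. The two values of $m_i$ differ by $\Delta_e$, so
\begin{equation}\label{eq:energy}
\sum_im_i^2\geq\frac{N_1N_2}{N_1+N_2}\Delta_e^2\geq(1-o(1))\,nv\Delta_e^2.
\end{equation}
Proposition \ref{prop:exp} now yields
\[\Z_n(e)\geq\mathcal M_n+(1-o_\Pro(1))\frac{\sqrt n\,bvJ}{\sqrt3\,d}=\mathcal M_n+(1-o_\Pro(1))\,d^{-3/2}u_n\frac{J}{\delta^2}.\]
Since $J\geq\delta^2$, the claim follows.
\end{proof}

We turn to the converse. The next lemma allows us to work with regime sequences that are admissible only with high probability.

\begin{Lem}\label{lem:NP}
Consider a sequence of models of class $\bullet$ with $J=\delta^2$ and $\Pro[R\text{ is admissible}]\to1$. Let $\Lambda_n$ be the density of the observations with respect to a law $\Pro_0$ in $H_0$. If $\log\Lambda_n\Rightarrow\Nor(-\sigma^2/2,\sigma^2)$ under $\Pro_0$ for some $\sigma\geq0$, then
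\[\limsup\beta_n^\bullet\leq\Phi(\sigma-z_\alpha).\]
The condition on $\Lambda_n$ holds if $\Lambda_n=\prod_i(1+\zeta_i)$ for $\Pro_0$-martingale differences satisfying \eqref{eq:clt}.
\end{Lem}

\begin{proof}
Let $R'_i:=R_i$ as long as $(R_1,\dots,R_i)$ can be completed to an admissible sequence. At the first $i$ where this fails, continue with a fixed admissible completion of $(R_1,\dots,R_{i-1})$. Then $R'$ is admissible, and $R'=R$ whenever $R$ is admissible. Since $R'_i$ is a function of $R_1,\dots,R_i$, the class is preserved. For every test $\phi$ of level $\alpha$ and every $t>0$, the power against $R'$ is therefore at most
\[\E_0[\phi\Lambda_n]+o(1)\leq t\alpha+\E_0[(\Lambda_n-t)_+]+o(1)=t\alpha+1-\E_0[\Lambda_n\wedge t]+o(1).\]
For $t=\exp(\sigma z_\alpha-\sigma^2/2)$, the right-hand side converges to $\Phi(\sigma-z_\alpha)$.

Finally, \eqref{eq:clt} implies $\sum_i\zeta_i\Rightarrow\Nor(0,\sigma^2)$, as well as $\sum_i\zeta_i^2\to\sigma^2$ and $\max_i|\zeta_i|\to0$ in probability. The last claim follows by expanding the logarithm.
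\end{proof}

\textbf{The least favourable change points:} We restrict the family to a line through an interior point of $\Theta_0$. This gives a one-parameter exponential family and does not change the meaning of $J$. After an affine reparametrization, the interior point is $\theta=0$, and $A(0)=A'(0)=0$, $A''(0)=1$. Let $\Pro_0$ be the corresponding iid law. Fix $p\in(\gamma,1/2)$, put $v_p:=p(1-p)$, and take
\[\theta^{(1)}:=-p\Delta,\qquad\theta^{(2)}:=(1-p)\Delta.\]
For $\delta\to0$, we can choose $\Delta>0$ such that $J=\delta^2$, and then $\Delta/\delta\to1$. Write $L_l:=\exp(\theta^{(l)}T-A(\theta^{(l)}))$. We run a buffer of some capacity $b\geq0$ from time $0$, with inputs
\begin{equation}\label{eq:inputs}
Y_i:=\frac1\Delta\log\frac{L_2(X_i)}{L_1(X_i)}=T(X_i)-\frac{A(\theta^{(2)})-A(\theta^{(1)})}{\Delta}.
\end{equation}
The subtracted constant is $\Oh(\Delta)$. Define
\[\pi(x):=\frac{pe^{\Delta x}}{1-p+pe^{\Delta x}},\qquad q_i^+:=(1-\pi(b))\big(1-e^{-\Delta S_i^+}\big),\qquad q_i^-:=\pi(-b)\big(1-e^{-\Delta S_i^-}\big).\]
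Let $W_0,W_1,\dots$ be iid uniform on $(0,1)$ and independent of both sequences. Set $R_1=2$ if $W_0<p$ and $R_1=1$ otherwise. After observing $X_i$, the regime switches
\begin{equation}\label{eq:rule}
\text{from $2$ to $1$ if }W_i<q_i^+,\qquad\text{from $1$ to $2$ if }W_i<q_i^-,
\end{equation}
and otherwise stays the same. Thus a change can occur only when the buffer overflows. The model is of class (st), with $\F_i$ generated by the variables $W_j,X_{1,j},X_{2,j}$ for $j\leq i$.

\begin{Lem}[The posterior of the regime]\label{lem:filter}
Under \eqref{eq:rule}, we have $\Pro[R_{i+1}=2\mid X_1,\dots,X_i]=\pi(G_i)$ for all $i\geq0$. Consequently, $\Lambda_n=\prod_{i=1}^n(1+\zeta_i)$ with
\begin{equation}\label{eq:zeta}
\zeta_i:=(1-\pi(G_{i-1}))L_1(X_i)+\pi(G_{i-1})L_2(X_i)-1.
\end{equation}
\end{Lem}

\begin{proof}
The case $i=0$ holds since $\pi(0)=p$. If the claim holds for $i-1$, then Bayes' formula gives $\Pro[R_i=2\mid X_1,\dots,X_i]=\pi(G_{i-1}+Y_i)$. Without overflow, there is no switch and $G_i=G_{i-1}+Y_i$. With overflow, the claim follows from the identities
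\[\pi(b+S_i^+)(1-q_i^+)=\pi(b),\qquad\big(1-\pi(-b-S_i^-)\big)(1-q_i^-)=1-\pi(-b).\]
The conditional density of $X_i$ given the earlier observations is then $(1+\zeta_i)f(\cdot\,;0)$.
\end{proof}

\begin{Exp}[Switching that leaves the data iid]
For $b=0$, the posterior is always $p$. The observations are then exactly iid, with the mixture density $(1-p)f(\cdot\,;\theta^{(1)})+pf(\cdot\,;\theta^{(2)})$. Each index is a change point with probability
\[\E|\pi(Y_i)-p|=v_p\|f(\cdot\,;\theta^{(2)})-f(\cdot\,;\theta^{(1)})\|_{L^1}\leq v_p\delta,\]
by Pinsker's inequality. So at most $n\delta/4$ switches on average suffice to remove all serial dependence.
\end{Exp}

Let $K_{21}$ and $K_{12}$ count the switches in the two directions at times $i\leq n$, and let $n_l:=\sum_{i\leq n}\1_{\{R_i=l\}}$. Since $q_i^\pm\leq\Delta S_i^\pm$, we have
\begin{equation}\label{eq:apriori}
\E[K_{12}+K_{21}]\leq\Delta\,\E\sum_{i=1}^nS_i.
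\end{equation}

\begin{Lem}[The number of switches]\label{lem:count}
Suppose that $b\Delta\to0$. Let $\ell=\ell(n)>0$ satisfy $\Delta/\ell\to0$, $M:=n\Delta\ell\to\infty$, $\E\sum_iS_i\leq Cn\ell$, and
\begin{equation}\label{eq:flow}
\frac1{n\ell}\sum_{i=1}^n\1_{\{R_i=l\}}\big(S_i^\pm-\ell/2\big)\to0\quad\text{in probability},\qquad l=1,2.
\end{equation}
Then $n_2/n\to p$ and $(K_{12}+K_{21})/M\to v_p$ in probability.
\end{Lem}

\begin{proof}
The difference $K_{21}-\sum_i\1_{\{R_i=2\}}q_i^+$ is a sum of martingale differences. Its variance is at most $\E\sum_iq_i^+\leq CM$, so it is $o_\Pro(M)$. Replacing $1-e^{-\Delta S_i^+}$ by $\Delta S_i^+$ causes an $L^1$-error of at most $\Delta^2\E\sum_iY_i^2\leq Cn\Delta^2=o(M)$. The same holds for $K_{12}$, and $\pi(\pm b)\to p$. Thus \eqref{eq:flow} gives
\[\frac{K_{21}}M=\frac{1-p}2\cdot\frac{n_2}n+o_\Pro(1),\qquad\frac{K_{12}}M=\frac p2\cdot\frac{n_1}n+o_\Pro(1).\]
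The two kinds of switches alternate, so $|K_{21}-K_{12}|\leq1$. This forces $n_2/n\to p$, and both ratios tend to $v_p/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Passing to subsequences, we may assume $u_n\to u\in[0,\infty]$. The cases $u=0$ and $u=\infty$ follow from the others, because $\beta_n^\st\in[\alpha,1]$ is monotone in $\delta$. So let Assumption \ref{ass:crit} hold. The first inequality is Proposition \ref{prop:power}. For the second, fix $\varepsilon>0$ and use the rule \eqref{eq:rule} with
\[b:=(1+\varepsilon)\frac{nv_p\Delta}{2K}.\]
The relations \eqref{eq:scales} hold for this $b$ as well. Both under \eqref{eq:rule} and under $\Pro_0$, the inputs \eqref{eq:inputs} satisfy the moment conditions of Lemma \ref{lem:avg} with $\eta=\Delta$.

\textit{Admissibility:} Put $\ell:=1/(2b)$. The first part of Lemma \ref{lem:avg} gives $\E\sum_iS_i\leq Cn\ell$. By \eqref{eq:apriori}, the weights $w_i=\1_{\{R_i=l\}}$ then satisfy $\E V\leq CK$. Since $b^2K/n\to0$, the second part gives \eqref{eq:flow}. We have $v_pM=K/(1+\varepsilon)$ and $\gamma<p<1-\gamma$. By Lemma \ref{lem:count}, $R$ is admissible with probability tending to one.

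\textit{The likelihood ratio:} As $T$ has exponential moments, $L_l=1+\theta^{(l)}T+\Oh(\Delta^2)$ in $L^4(\Pro_0)$. Also, $(1-\pi)\theta^{(1)}+\pi\theta^{(2)}=\Delta(\pi-p)$ and $\pi(x)-p=v_p\Delta x+\Oh(\Delta^2x^2)$. Hence \eqref{eq:zeta} becomes
\[\zeta_i=v_p\Delta^2G_{i-1}T(X_i)+\rho_i,\]
where the conditional $L^4$-norm of $\rho_i$ is at most $C(\Delta^2+\Delta^3b^2)=o(\Delta^2b)$. Recall that $\Delta^2b\asymp n^{-1/2}$. It follows that $\sum_i\E_0[\zeta_i^4]\to0$ and, by Lemma \ref{lem:avg} with $h(x)=x^2$,
\[\sum_i\E_0[\zeta_i^2\mid X_1,\dots,X_{i-1}]=\frac{nv_p^2\Delta^4b^2}{3}+o_\Pro(1)\to\sigma^2,\qquad\sigma:=(1+\varepsilon)\frac{v_p^2}{v^2}\,u.\]
Lemma \ref{lem:NP} gives $\limsup\beta_n^\st\leq\Phi(\sigma-z_\alpha)$. Now let $\varepsilon\downarrow0$ and $p\downarrow\gamma$.
\end{proof}

\begin{Rmk}[Hidden randomness is not needed]
Conditionally on $W_0,\dots,W_n$, the sequence $R'$ from the proof of Lemma \ref{lem:NP} is admissible, and $R'_i$ is a function of the first $i-1$ observations. The power against $R'$ is an average of the powers against these conditional models. Theorem \ref{thm:main} therefore remains true if the change points must be stopping times of the observed data alone.
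\end{Rmk}

\section{Normal observations}

In this section, $f(\cdot\,;\theta)$ is the density of $\Nor(\theta,1)$, so that $J=(\theta^{(2)}-\theta^{(1)})^2$. By translation, we may assume that $0$ is an interior point of $\Theta_0$.

When $K\asymp n^{3/4}$, the optimal capacity stays bounded. For fixed $b\geq0$, let $P$ be the transition operator of the buffer with iid standard normal inputs. From every state, this chain jumps to $b$ with probability at least $\Phi(-2b)$. Hence it has a unique invariant law $\mu_b$, and $\sum_{j\geq0}P^jh$ converges uniformly for every bounded $h$ with $\int h\,d\mu_b=0$. For independent $G\sim\mu_b$ and $\xi\sim\Nor(0,1)$, put
\[s(b):=\E[G^2],\qquad\ell(b):=\E\big[(|G+\xi|-b)_+\big]>0.\]
By uniqueness, $\mu_b$ is symmetric. It is also weakly continuous in $b$, since every limit point of $\mu_{b'}$ as $b'\to b$ is invariant for $P$. So $s$ and $\ell$ are continuous. Moreover, $s(0)=0$, $\ell(0)=\sqrt{2/\pi}$, and $2b\,\ell(b)\leq1$ by \eqref{eq:square}.

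\begin{The}[Minimax power for very many change points]\label{thm:crit}
In the normal mean model, let $K/n^{3/4}\to\kappa\in(0,\infty]$ and $n^{1/4}\delta\to c\in(0,\infty)$. Put $b:=\inf\{b'\geq0:vc\,\ell(b')<\kappa\}$. Then
\[\beta_n^\st\to\Phi\Big(vc^2\sqrt{\tfrac12+s(b)}-z_\alpha\Big).\]
In particular, the limit equals $\Phi(vc^2/\sqrt2-z_\alpha)$ for all $\kappa>vc\sqrt{2/\pi}$.
\end{The}

Beyond this value of $\kappa$, additional switches no longer help to hide the change, and only the inflated variance of the data can be used. For the proof, we need a counterpart of Lemma \ref{lem:avg}.

\begin{Lem}[Averaging in a fixed buffer]\label{lem:avg2}
Fix $b\geq0$. Suppose that, given $\F_{i-1}$, the input $Y_i$ has law $\Nor(m_i,1)$ with $|m_i|\leq C\eta\to0$. Let $w_i$ and $V$ be as in Lemma \ref{lem:avg}, with $(1+\E V)/N\to0$. Then, for every measurable $g$ with $|g(x,y)|\leq C(1+|y|)$,
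\[\frac1N\sum_{i=1}^Nw_i\big(g(G_{i-1},Y_i)-\E[g(G,\xi)]\big)\to0\quad\text{in }L^1.\]
\end{Lem}

\begin{proof}
Put $h(x):=\E[g(x,\xi)]-\E[g(G,\xi)]$ and $U:=\sum_{j\geq0}P^jh$. Then $U$ is bounded and $U-PU=h$. The variables
\[g(G_{i-1},Y_i)-\E[g(G,\xi)]+U(G_i)-U(G_{i-1})\]
thus have conditional mean $\Oh(\eta)$ and bounded conditional variance. Their weighted sum is $\Oh(N\eta+\sqrt N)$ in $L^1$. The weighted increments of $U$ sum to at most $C(1+V)$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
\textit{Upper bound on the power:} Choose $b'\geq b$ close to $b$ with $vc\,\ell(b')<\kappa$. Then choose $p\in(\gamma,1/2)$ close to $\gamma$ with $v_pc\,\ell(b')<\kappa$. We use the rule \eqref{eq:rule} with capacity $b'$ and $\Delta=\delta$. By \eqref{eq:apriori}, the expected number of switches is $\Oh(n\delta)=o(n)$, so Lemma \ref{lem:avg2} gives \eqref{eq:flow} with $\ell=\ell(b')$. By Lemma \ref{lem:count}, there are $(v_pc\,\ell(b')+o_\Pro(1))n^{3/4}$ switches and $n_2/n\to p$. Hence $R$ is admissible with probability tending to one.

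In $L^4(\Pro_0)$, we have $e^{\theta x-\theta^2/2}=1+\theta x+\frac12\theta^2(x^2-1)+\Oh(|\theta|^3)$. Inserting this in \eqref{eq:zeta} gives
\[\zeta_i=v_p\delta^2\big(G_{i-1}X_i+\tfrac12(X_i^2-1)\big)+\Oh(\delta^3)\]
in conditional $L^4$-norm. By Lemma \ref{lem:avg2}, condition \eqref{eq:clt} holds under $\Pro_0$ with $\sigma^2=v_p^2c^4(\frac12+s(b'))$. Apply Lemma \ref{lem:NP}, and let first $p\downarrow\gamma$ and then $b'\to b$.

\textit{An optimal test:} Define $n_0$, $\hat\theta$, $Y_i=X_i-\hat\theta$, $m_i$, and $\eta$ as in Sections 2 and 3, and run the buffer with capacity $b$ from time $n_0$. Again $n_0/n\to0$ and $n_0\delta^2\to\infty$. So the event \eqref{eq:pilot} has probability tending to one, and we condition on it. We reject if
\[\sum_i\big(G_{i-1}Y_i+\tfrac12(Y_i^2-1)\big)>z_\alpha\sqrt{n\big(\tfrac12+s(b)\big)}.\]
If $b>0$, then $\kappa=vc\,\ell(b)<\infty$ by continuity. In this case we add the test of Lemma \ref{lem:large} with $\delta_1^2=n^{-1/5}$. We may then assume $\eta\to0$, so that Lemma \ref{lem:avg2} applies to all weights with $V\leq K$. If $b=0$, then $G_i\equiv0$ and no averaging is needed.

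Write $Y_i=m_i+\xi_i$, where $\xi_i$ is standard normal and independent of $\F_{i-1}$. Since $\sum_im_i\xi_i=\Oh_\Pro(\sqrt n\,\eta)=o_\Pro(n\eta^2)$, the statistic equals
\begin{equation}\label{eq:dec}
\sum_i\big(G_{i-1}\xi_i+\tfrac12(\xi_i^2-1)\big)+\sum_i\big(m_iG_{i-1}+\tfrac12m_i^2\big)+o_\Pro(n\eta^2).
\end{equation}
By \eqref{eq:clt}, the first sum divided by $\sqrt{n(1/2+s(b))}$ is asymptotically standard normal.

For the second sum, let $\tilde F:=\sum_{j\geq0}P^j\mathrm{id}$ on $[-b,b]$, extended to $\R$ by $\tilde F=\tilde F\circ\Pi_b$. The operator $P$ preserves oddness and monotonicity, so $\tilde F$ is odd and $|\tilde F|\leq\tilde F(b)$. We claim that
\begin{equation}\label{eq:claim}
\Big|\sum_im_iG_{i-1}-\big(s(b)+\tilde F(b)\ell(b)\big)\sum_im_i^2\Big|\leq\tilde F(b)K\sqrt J+o_\Pro(n\eta^2).
\end{equation}
For $b=0$, the left-hand side vanishes. For $b>0$, put $\chi(x):=\E[\xi\tilde F(x+\xi)]$. Differentiating the normal density gives $\E[\tilde F(x+m+\xi)]=\tilde F(x)-x+m\chi(x)+\Oh(m^2)$ for $|x|\leq b$. In analogy with \eqref{eq:key}, we obtain
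\[G_{i-1}=m_i\chi(G_{i-1})-\big(\tilde F(G_i)-\tilde F(G_{i-1})\big)+D_i+\Oh(\eta^2)\]
with bounded martingale differences $D_i$. Multiply by $m_i$ and sum. By Lemma \ref{lem:avg2}, the first term gives $\E[\chi(G)]\sum_im_i^2+o_\Pro(n\eta^2)$. By summation by parts, the second gives at most $\tilde F(b)(K\sqrt J+C\eta)$ in absolute value. The others give $\Oh_\Pro(\sqrt n\,\eta+n\eta^3)=o_\Pro(n\eta^2)$. To compute $\E[\chi(G)]$, put $G':=\Pi_b(G+\xi)\sim\mu_b$ and write $\xi=G'-G+S^+-S^-$. Then
\[\E[\chi(G)]=\E[G'\tilde F(G')]-\E[G\,P\tilde F(G)]+\tilde F(b)\ell(b)=s(b)+\tilde F(b)\ell(b),\]
because $\tilde F-P\tilde F=\mathrm{id}$. This proves \eqref{eq:claim}.

Under $H_0$, we have $J=0$ and $n\eta^2=o(\sqrt n)$. So the size tends to $\alpha$, and it can be corrected as before. Under $H_1$, we have $\eta^2/J\to1$, and $\sum_im_i^2\geq(1-o(1))nvJ$ as in \eqref{eq:energy}. Furthermore, either $\tilde F(b)=0$, or
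\[K=(1+o(1))\,nv\delta\,\ell(b)\leq(1+o(1))\,nv\sqrt J\,\ell(b).\]
In both cases, \eqref{eq:claim} shows that the second sum in \eqref{eq:dec} is at least $(\frac12+s(b)-o_\Pro(1))nvJ$. Since $\sqrt n\,J\geq\sqrt n\,\delta^2\to c^2$, the test attains the stated power.
\end{proof}

Finally, we compare the three classes. We say that $a_n$ is the \emph{detection boundary} of the class $\bullet$ if $\beta_n^\bullet\to\alpha$ whenever $n\delta^2/a_n\to0$, and $\beta_n^\bullet\to1$ whenever $n\delta^2/a_n\to\infty$. The case (ex) below follows by standard arguments (cf.\ \cite{IS03,B02}) and is included for completeness.

\begin{The}[Three detection boundaries]\label{thm:three}
In the normal mean model, let $K\to\infty$ with $K\leq n$. Then the detection boundaries of the classes \textup{(ex)}, \textup{(st)}, and \textup{(all)} are, respectively,
\[K^{1/2},\qquad\min\{K^{2/3},n^{1/2}\},\qquad K.\]
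\end{The}

\begin{proof}
\textit{Stopping times:} We may assume $K/n^{3/4}\to\kappa\in[0,\infty]$. For $\kappa=0$, use Theorem \ref{thm:main}. For $\kappa>0$, the claimed boundary is of order $n^{1/2}$. The limit in Theorem \ref{thm:crit} tends to $1$ as $c\to\infty$. It tends to $\alpha$ as $c\to0$, since $b=0$ for small $c$. Monotonicity in $\delta$ gives the claim.

\textit{Tests for the other classes:} For (all), use Lemma \ref{lem:large}. For (ex), take the $B\leq16K/\gamma$ blocks of \eqref{eq:pure}, with block means $\bar X_j$ and their average $\bar X$. Under $H_0$, the statistic $k\sum_j(\bar X_j-\bar X)^2$ has law $\chi^2_{B-1}$. Under $H_1$ and given $R$, it is non-central $\chi^2_{B-1}$ with parameter $\lambda\geq3\gamma kB\delta^2/8\geq3\gamma n\delta^2/16$. Its mean is then $B-1+\lambda$ and its variance is $2(B-1)+4\lambda$. Chebyshev's inequality separates the hypotheses if $n\delta^2/K^{1/2}\to\infty$.

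For the two remaining lower bounds, take $\theta^{(1)}=-\delta/2$ and $\theta^{(2)}=\delta/2$. Split the sample into at most $K$ consecutive blocks of lengths $k_j\leq\lceil n/K\rceil$, and put $t_j^2:=k_j\delta^2/4$. In both constructions, the regime is constant on each block, and the regimes of the blocks are independent and uniform. Since $\max_jk_j=o(n)$, such an $R$ is admissible with probability tending to one. By Lemma \ref{lem:NP}, it suffices to achieve $\Lambda_n\to1$ in $\Pro_0$-probability.

\textit{Lower bound for \textup{(ex)}:} Choose the regimes independently of the two sequences. If $n\delta^2/K^{1/2}\to0$, then
\[\E_0[\Lambda_n^2]=\prod_j\cosh(t_j^2)\leq\exp\big(n^2\delta^4/(8K)\big)\to1.\]

\textit{Lower bound for \textup{(all)}:} If $n\delta^2/K\to0$, then eventually $t_j^2\leq1/2$ for all $j$. Fix a block and write $t=t_j$. Let $Q_1$, $Q_2$, and $Q$ be the laws of iid normal data on this block with means $-\delta/2$, $\delta/2$, and $0$. We claim that one can select one of two independent samples from $Q_1$ and $Q_2$ in such a way that the selected sample has law $Q$.

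We use a theorem of Strassen \cite[Theorem 11]{S65}. It states that two laws $\mu$ and $\mu'$ on Polish spaces admit a coupling concentrated on a closed set $\Gamma$ if, for every open set $O$,
\[\mu'(O)\leq\mu(\{y:(y,z)\in\Gamma\text{ for some }z\in O\}).\]
For $\mu=Q_1\otimes Q_2$, $\mu'=Q$, and $\Gamma=\{((y_1,y_2),z):z\in\{y_1,y_2\}\}$, this condition reads $Q_1(O^c)Q_2(O^c)\leq Q(O^c)$. With $\bar Q:=(Q_1+Q_2)/2$ and $q:=Q(O)$, it is enough to show that $\bar Q(O^c)^2\leq1-q$.

The density $L:=d\bar Q/dQ$ equals $e^{-t^2/2}\cosh(tZ)$, where $Z$ is the standardized block sum. Hence $L\geq3/4$ and $\int L^2dQ=\cosh(t^2)\leq5/4$. If $q\leq1/2$, then
\[\bar Q(O^c)^2\leq(1-3q/4)^2\leq1-q.\]
If $q>1/2$, then the Cauchy--Schwarz inequality gives
\[\bar Q(O^c)^2\leq(1-q)\int_{O^c}L^2dQ\leq(1-q)\big(\tfrac54-\tfrac9{32}\big)\leq1-q.\]
So the coupling exists. Averaging it with its image under $((y_1,y_2),z)\mapsto((-y_2,-y_1),-z)$ makes the selected index uniform. We use such couplings independently on all blocks. The observations are then exactly iid standard normal, so $\Lambda_n=1$.
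\end{proof}

\textbf{Conclusion:} As far as the order of the detection boundary is concerned, the transfer to data-dependent change points proposed in \cite{M22} extends to any bounded number of changes. Already for a normal mean, it extends no further. Among stopping times, the worst case is a mechanism of the kind that motivated that work, in which a finite capacity is exhausted and triggers a switch. We have not determined the exact constant for $d>1$, nor the cost of adapting to an unknown $K$.

\end{document}
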